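# Non-stationary Conservative Contextual Cascading Bandit: Safety Is Paid for Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conservative learner must keep its cumulative reward above a fraction $1-\epsilon$ of a baseline's at all times. Wang, Zhao, Li and Shao studied this constraint in the contextual combinatorial cascading bandit, and left non-stationary environments and lower bounds open. We determine the minimax dynamic regret of the cascade click model with $d$-dimensional contexts and $S$ stationary segments. Up to logarithms, and for baseline rewards of constant order, it is $\min\{T,\ d\sqrt{ST}+d^2/\epsilon\}$. The safety term does not grow with $S$, although the learner must start again after each change. The upper bound allows arbitrary contexts, arbitrary position discounts and an unknown, changing baseline reward. It follows from a black-box reduction that finances exploration by reinvesting measured profits. The environment must be fixed in advance: if the changes can react to the learner, we prove that the safety term is at least of order $Sd^2/\epsilon$.

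## 1 Introduction

A recommender system usually has a production ranking that its operator trusts. A learning algorithm can replace it only if the algorithm never falls far behind. The conservative bandit [2] expresses this by allowing a cumulative loss of at most a fraction $\epsilon$ of the baseline's reward.

Wang et al. [1] brought this constraint to ranked lists with contexts and cascade feedback, in a model called the $C^4$-bandit. Their regret bound is the unconstrained bound plus a term that does not grow with the horizon. This is natural in a stationary environment. The learner saves until it can afford to find a better list, and that list then pays for all later exploration.

The explanation breaks down when preferences change. With $S$ segments, an unconstrained learner may spend about $d\sqrt{ST}$ on exploration, which can be far more than the whole allowance $\epsilon T$. For stationary problems, Yang et al. [4] associate a regret of $\xi\sqrt T$ with a safety term of order $\xi^2/\epsilon$. Substituting $\xi=d\sqrt S$ predicts $Sd^2/\epsilon$, or one payment per change. An algorithm that restarts its safety account at each change does pay this much, even if it is told when the changes occur.

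We show that one payment is enough.

1. **A reduction (Theorem 1).** Take any learner with stationary regret $\sqrt{Dn}$ and any learner with dynamic regret $R_0$. We build a conservative learner with dynamic regret $\tilde O(R_0+\sqrt{DST}+D/(\epsilon u))$, where $u$ is a lower bound on the baseline reward. The reduction does not use $S$, and its safety does not depend on any model being correct.
2. **The cascading bandit (Theorem 2).** We obtain regret $\tilde O(d\sqrt{ST}+d^2/(\epsilon u))$. The list length $K$ enters only through logarithms. The full-observation probability $p^*$ of [1] does not appear.
3. **Lower bounds (Theorem 3).** Both terms are necessary for every $K$. Against changes that react to the learner, the predicted term $Sd^2/\epsilon$ is unavoidable.

For example, let $d$ be fixed, $S=\sqrt T$ and $\epsilon=1/\sqrt T$. One payment per change gives linear regret. Our algorithm attains the unconstrained rate $\tilde O(T^{3/4})$ and never falls more than $\sqrt T$ behind the baseline.

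**Table 1.** Worst-case regret with $L$ items and constant $u$, omitting logarithms.

| Work | cascading | changes | conservative | regret |
|---|---|---|---|---|
| Wu et al. [2] | no | no | yes | $\sqrt{LT}+L/\epsilon$ |
| Yang et al. [4] | no | no | yes | $d\sqrt T+d^2/\epsilon$ |
| $C^4$-UCB [1] | yes | no | yes | $d\sqrt{KT}/p^*+K^2d^4/(p^*\epsilon)^4$ |
| L. Wang et al. [15] | yes | yes | no | $\sqrt{LST}$ |
| This paper | yes | yes | yes | $d\sqrt{ST}+d^2/\epsilon$ |

Section 3 formulates the problem, Section 4 gives the algorithms and Section 5 analyzes them.

## 2 Related Work

**Conservative Bandit.** Wu et al. [2] proved upper and lower bounds for multi-armed bandits, and Kazerouni et al. [3] treated linear rewards. Yang et al. [4] gave a general reduction and a lower bound of order $d^2/\epsilon$ for stationary linear bandits. Our lower bound uses their budget argument. Later work covers nonlinear models [5] and uncertain baselines [6]. The closest problem to ours is that of Mukherjee [7], who combines the constraint with change detection in multi-armed bandits and proves gap-dependent bounds under separation conditions on the changes. We need no such conditions.

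**Regret to a Baseline.** Lattimore [8] characterized the trade-off between regret to one arm and regret to the others. Hu et al. [9] protect a randomized baseline that covers all arms, so that following it already explores. Our baseline may reveal nothing about other items. Taking more risk as gains accumulate is the idea behind phased aggression [10] and coin betting [22], and our doubling of stakes follows it.

**Cascading Bandit.** The cascading bandit was introduced in [11], and contexts and position discounts were added in [12]. Vial et al. [13] and Liu et al. [14] used variance information to improve the dependence on $K$ in stationary problems. L. Wang et al. [15] studied the piecewise-stationary problem without contexts or constraints.

**Non-stationary Bandit.** Auer et al. [16] and Wei and Luo [17] schedule tests randomly at many time scales, and we borrow this device. Their rates are chosen so that the tests cost no more than the optimal regret, which a conservative learner may be unable to afford. Our additional step is a chain of tests, each financed by the profit of an earlier one. Drifting rewards are studied in [18, 19]. Our unconstrained cascade learner is a version of Zhang's Feel-Good Thompson sampling [20], analyzed with an eluder-type argument [23].

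## 3 Problem Formulation

There is a finite set $E$ of items. In round $t\in[T]$ the agent sees contexts $x_{t,a}\in\mathbb R^d$ for $a\in E$, and a baseline list $A_{0,t}$. It shows a list $A_t$ of $K$ distinct items. Item $a$ attracts the user independently with probability
$$w_{t,a}=\theta_t^\top x_{t,a}\in[0,1],\qquad \|\theta_t\|_2\le1,\quad\|x_{t,a}\|_2\le1 .$$
The user clicks the first attractive item, if there is one, and the agent observes its position. A click at position $k$ gives reward $r_t=\gamma_k\in[0,1]$, and no click gives $0$. The expected reward of $A=(a_1,\dots,a_K)$ is therefore
$$f_t(A)=\sum_{k=1}^K\gamma_k\,w_{t,a_k}\prod_{i<k}(1-w_{t,a_i}).$$
This is the discounted disjunctive objective of [1, 12]. The contexts, baseline lists and parameters are arbitrary but fixed before play. The parameter $\theta_t$ is constant on each of at most $S\le T$ unknown intervals, called *segments*.

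Write
$$f_t^*=\max_Af_t(A),\qquad u_t=f_t(A_{0,t}),\qquad g_t=f_t^*-u_t\in[0,1].$$
The agent is not told $u_t$. For a set $I$ of rounds, its *gap* is $g(I)=\sum_{t\in I}g_t$, and the agent's *advantage* on it is $\sum_{t\in I}(f_t(A_t)-u_t)$. Regret is gap minus advantage. The expected dynamic regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big(f_t^*-f_t(A_t)\big).$$
An agent is *$(\epsilon,\delta)$-conservative*, for $\epsilon,\delta\in(0,1)$, if with probability at least $1-\delta$,
$$\sum_{s\le t}f_s(A_s)\ge(1-\epsilon)\sum_{s\le t}u_s\qquad\text{for all }t\in[T].\tag{1}$$

Our reduction does not use the cascade structure. It applies to any fixed sequence of bandit rounds with a baseline action, observed rewards in $[0,1]$, and feedback that is independent across rounds given the actions. It uses the following assumptions.

**Assumption 1.** The agent knows a number $u>0$ with $u_t\ge u$ for all $t$.

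**Assumption 2 (scout).** There are a partition of $[T]$ into $S$ segments, a known $D\ge1$, and a learner called the *scout* with the following property. Let $I$ be an interval inside a segment. A fresh scout that is given $|I|$ and run on any fixed subset of $I$ has expected regret at most $\sqrt{D|I|}$.

**Assumption 3 (tracker).** There is a learner, called the *tracker*, whose expected regret is at most $R_0$ when it is run afresh on any fixed subset of $[T]$.

Neither learner has to be conservative. Section 4.3 constructs both for the cascade model.

## 4 Algorithms

Set
$$\ell=\lceil10\ln(2T/\delta)\rceil,\qquad \beta=6\ell\sqrt D,\qquad c=14\beta .$$
Then $\ell\ge7$ and $\ell\ge6(\log_2T+1)$. A *dyadic interval* is a set $\{i2^j,\dots,(i+1)2^j-1\}$.

### 4.1 Guarantee of the conservative constraint

The agent works in epochs of length $H$ and holds a *stake* $W$, which measures how much it is prepared to lose. If the stake is large enough, it tries the tracker. If the tracker cannot be tried, or loses, the agent explores cheaply until it has earned a multiple of $W$. Then it doubles the stake.

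**Algorithm 1: Reinvest.** For $H=1,2,4,\dots$, play the epoch $\{H,\dots,2H-1\}$ as follows.

1. Set $W=\epsilon uH/8$.
2. While $1\le W\le H$:
   - If $W^2\ge200\ell H$, run Track$(W)$.
   - If Track was skipped or ended in a loss, run Explore$(W)$.
   - Double $W$.
3. Play the baseline in any remaining rounds.

A call to Track or Explore is a *stage*. It is cut off when the epoch or the game ends.

**Track$(W)$.** Let $p=100\ell H/W^2\le1/2$. Start a fresh tracker and a score equal to $0$. In each round:

- With probability $1-p$, let the tracker play and add $r_t$ to the score.
- Otherwise play the baseline and subtract $r_t(1-p)/p$ from the score.

End with a *win* when the score is at least $8W$, and with a *loss* when it is at most $-2W$.

### 4.2 Exploration financed by profit

The following heuristic explains the design. Suppose that each of $S$ segments has gap $G/S$, at rate $\Delta$ per round. Finding the improvement in one segment costs about $D/\Delta$. If we spend $W$ on such searches at random times, we hit a given segment with probability about $WG/(SDH)$, and a hit earns about $G/S$. The total return is $WG^2/(SDH)$. It exceeds $W$ exactly when $G>\sqrt{DSH}$, which is when ignoring the gap would cost too much.

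With arbitrary contexts the gap can be spread very unevenly, so there is no single rate $\Delta$. We therefore let each profitable trial pay for longer trials immediately after it.

To *invest* an amount $Y$ at time $t$ means the following. For every $j\ge0$ with $c2^{j/2}\le Y$, *open* the first dyadic interval of length $2^j$ that starts at or after $t$, provided it lies in the epoch. Each open interval $I$ carries one *trial*, however often it is opened. The trial has its own fresh scout and a score $Y_I$, initially $0$.

**Algorithm 2: Explore$(W)$.** Set $v=W/(3\ell)$ and $P=0$. In each round $t$:

1. *Grants.* For each $j\ge0$ with $c2^{j/2}\le v$, independently with probability $v/(c2^{j/2}H)$, invest $c2^{j/2}$ at time $t$.
2. *Play.* Draw a uniform label $(j,\pm)\in\{0,\dots,\ell-1\}\times\{+,-\}$. Let $I$ be the dyadic interval of length $2^j$ containing $t$.
   - If $I$ is not open or its trial has halted, play the baseline.
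   - Otherwise, on sign $+$, let its scout play and add $r_t$ to $Y_I$. On sign $-$, play the baseline and subtract $r_t$ from $Y_I$. Halt the trial if $Y_I<-\beta\sqrt{|I|}$.
3. *Reinvestment.* For each open $I$ that ends at $t$ with $Y_I>0$, add $Y_I$ to $P$ and invest $Y_I$ at time $t+1$.
4. If $P\ge21W$, abandon all trials and end the stage.

### 4.3 An unconstrained cascade learner

Given a horizon $n$ and a number of segments $S\le n$, put $\xi=1/(Kn^2)$. Let $\Theta$ be a $\xi$-net of the unit ball with $|\Theta|\le(3/\xi)^d$. A *hypothesis* $h$ is a sequence in $\Theta^n$ with at most $S$ constant segments. In the learner's round $t$ it predicts the weights $(h_t^\top x_{t,a}+\xi)/(1+2\xi)$.

Let $\nu$ be the largest power of two with $\nu\le\sqrt{n/S}$. Set $J=\log_2\nu+1$ and $\eta=1/(1536J\nu)$.

**Algorithm 3.** Give every hypothesis mass $1$. In each round:

1. Discard the hypotheses that predict a weight outside $[0,1]$.
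2. Draw a hypothesis with probability proportional to its mass, and show its best list.
3. Multiply the mass of each $h$ by $e^{\eta f_t^*(h)}\sqrt{P_h}$. Here $f_t^*(h)$ is the optimal reward predicted by $h$, and $P_h$ is the probability that $h$ gives to the observed outcome.

If all masses vanish, play the baseline.

## 5 Regret Analysis

### 5.1 Regret of the reduction

**Theorem 1.** *Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-conservative, whatever the scout and tracker do. Under Assumptions 1–3,*
$$R(T)=O\Big(\ell^5R_0+\ell^6\sqrt{DST}+\ell^{12}\frac{D}{\epsilon u}\Big).$$

*Proof.* We use Lemmas 1, 2 and 5 below, each conditionally on the history before a stage. There are at most $T$ stages. Hence the conclusions of these lemmas hold for all stages except with probability $T(4T+2)e^{-\ell}\le\delta/T$. Call this the good event. The safety argument uses only Lemmas 1 and 2, which do not need Assumptions 2 and 3.

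*Safety.* Fix an epoch and let $W_0=\epsilon uH/8$. During one pass of the loop with stake $W$, the advantage gained in that pass stays above $-4W$. A completed pass gains at least $7W$: either Track wins, or it loses at most $3W$ and Explore gains at least $10W$. During pass $i=0,1,\dots$, the advantage in the epoch is thus at least
$$7W_0(2^i-1)-4W_02^i\ge-4W_0=-\epsilon uH/2.$$
Summing over epochs, the advantage up to any time $t\in[H,2H)$ is at least $-\epsilon uH\ge-\epsilon\sum_{s\le t}u_s$. This is (1).

*Regret outside stages.* The bad event contributes at most $1$. On the good event a completed pass has $7W\le H$, so the stake never exceeds $H$. Step 3 of Algorithm 1 is then used only when $W_0<1$. Such epochs contain at most $16/(\epsilon u)$ rounds in total.

*Regret of Track.* Fix an epoch and a stake $W$. Let $\rho\ge0$ be the tracker's regret in the corresponding stage, with $\rho=0$ if the stage is not run. Conditionally on the starting time and all the stage's coins, the tracker runs on a fixed set of rounds. Stopping early only lowers its regret, so $\mathbb E\rho\le R_0$.

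The expected gap of the baseline rounds is $p/(1-p)\le2p$ times that of the tracker's rounds. The gap of the tracker's rounds is $\rho$ plus the stage's advantage. By Lemma 1, the baseline rounds therefore cost at most $2p(R_0+9W+1)$ in expectation. Since $pW=O(\sqrt{\ell H})$, the stage has expected regret $O(R_0+\sqrt{\ell H})$.

*Regret of Explore.* On the good event, a loss in Track implies $\rho\ge W$. So whenever Explore$(W)$ is run, $W\le\rho+\sqrt{200\ell H}$. By Lemmas 2 and 5, its expected regret on the good event is
$$O\big(\ell^3R_0+\ell^5\sqrt{DSH}+\ell^{11}DH/W\big).$$

There are at most $\ell$ stakes per epoch and at most $\ell$ epochs. Within an epoch, $\sum_WH/W\le16/(\epsilon u)$. Across epochs, $\sum_H\sqrt H=O(\sqrt T)$. Adding the bounds proves the theorem. ∎

**Lemma 1.** *Except with probability $2e^{-\ell}$, the advantage in Track$(W)$ stays in $[-3W,9W]$. It is at least $7W$ at a win and at most $-W$ at a loss.*

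*Proof.* The score minus the advantage is a martingale. Its increment is $r_t-f_t(A_t)+u_t$ with probability $1-p$, and $-r_t(1-p)/p$ otherwise. The increments are bounded by $1/p$ and have conditional second moment at most $4+1/p\le3/p$. Since $W\le H$, Freedman's inequality bounds the probability that this martingale ever leaves $[-W/2,W/2]$ by
$$2\exp\Big(-\frac{W^2/4}{6H/p+W/(3p)}\Big)\le2e^{-\ell}.$$
The score overshoots a barrier by at most $1/p\le W/2$. The claims follow. ∎

**Lemma 2.** *Except with probability $(4T+1)e^{-\ell}$, the advantage in Explore$(W)$ is at all times at least $(P-W)/2$. In particular it is at least $-W/2$, and it is at least $10W$ when step 4 ends the stage.*

*Proof.* For a trial on $I$, the score minus the advantage of its rounds is a martingale with increments bounded by $2$. By the maximal Azuma inequality, its absolute value stays below $\sqrt{8\ell|I|}$ except with probability $2e^{-\ell}$. There are at most $2T$ possible trials. The score never falls below $-\beta\sqrt{|I|}-1$. Hence every trial has, at all times, advantage at least
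$$\max\{Y_I,0\}-2\beta\sqrt{|I|}.$$

The intervals opened by an investment $Y$ satisfy
$$\sum2\beta\sqrt{|I|}\le\frac{2\beta}{1-2^{-1/2}}\cdot\frac Yc\le\frac Y2 .$$
Let $Z$ be the sum of the grants. The total invested is $P+Z$, so the advantage of the stage is at least $P-(P+Z)/2$.

It remains to bound $Z$. It is dominated by a sum of independent variables in $[0,v]$ with total mean at most $\ell v$. Thus $\mathbb Ee^{Z/v}\le e^{(e-1)\ell}$, and $Z\le3\ell v=W$ except with probability $e^{-\ell}$. ∎

We now show that Explore cannot miss much gap. For this purpose, omit step 4, and draw in advance all labels, all user randomness and the internal randomness of every possible scout. Each dyadic interval $I$ then has a *potential score*, namely its final score if opened. It depends only on the variables attached to $I$ and its rounds, and it is independent of the grants.

**Lemma 3.** *Let $I$ be a dyadic interval inside a segment, with $g(I)\ge4\ell\beta\sqrt{|I|}$. With probability at least $1-1/(2\ell)$, its potential score is at least $g(I)/(4\ell)$.*

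*Proof.* Let $n=|I|$ and consider the trial without halting. The following hold simultaneously except with probability $1/(4\ell)+3e^{-\ell}\le1/(2\ell)$.

- The scout's total regret is at most $4\ell\sqrt{Dn}$. This follows from Assumption 2, conditioned on the labels, and Markov's inequality.
- For every prefix $I'$ of $I$, the scout's rounds in $I'$ have gap at least $g(I')/(2\ell)-\sqrt{2\ell n}$. This is the maximal Azuma inequality.
- The score stays within $\sqrt{8\ell n}$ of the advantage, as in Lemma 2.

Regret is nonnegative in every round, so the first bound also applies to prefixes. The three error terms sum to at most $\beta\sqrt n$. The score after each prefix $I'$ is therefore at least $g(I')/(2\ell)-\beta\sqrt n$. So the trial never halts, and its final score is at least $g(I)/(4\ell)$. ∎

The next lemma is the main step. Its bound does not depend on how the gap is distributed inside the interval. Put $\lambda=6\ell^3c$.

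**Lemma 4.** *Let $B$ be a dyadic interval inside the stage and inside a segment, with $8\lambda\sqrt{|B|}\le g(B)\le v$. There is an event, determined by the variables attached to the rounds and subintervals of $B$, of probability at least*
$$\frac14\min\Big\{1,\frac{v\,g(B)}{24c\lambda H}\Big\},$$
*on which some trial inside $B$ is opened and ends with score at least $g(B)/(8\ell^3)$.*

*Proof.* **Step 1: cutting $B$.** Cut $B$ from left to right into pieces. Each piece $Q$ is the longest initial interval of the remainder with $g(Q)\le2\lambda\sqrt{|Q|}$. A single round always qualifies.

Let $t\in Q$ and $k\ge4|Q|$, with $[t,t+k)\subseteq B$. By maximality of $Q$, the interval from the start of $Q$ to $t+k-1$ has gap greater than $2\lambda\sqrt k$. Its part before $t$ has gap at most $g(Q)\le\lambda\sqrt k$. Hence
$$g([t,t+k))\ge\lambda\sqrt k.\tag{2}$$

Call a piece *early* if the rounds of $B$ after it have gap at least $g(B)/2$. Every piece has gap at most $2\lambda\sqrt{|B|}\le g(B)/4$. So the early pieces have total gap at least $g(B)/4$.

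**Step 2: obtaining a seed.** Let $k_Q$ be the power of two in $[4|Q|,8|Q|)$. A *seed* is a grant of size $c\sqrt{k_Q}$ made in a round of an early piece $Q$. This size is available, since $c\sqrt{8|B|}\le g(B)\le v$. The possible seeds are independent, and their probabilities sum to at least
$$\sum_{Q\text{ early}}\frac{|Q|\,v}{c\sqrt{8|Q|}\,H}\ \ge\sum_{Q\text{ early}}\frac{v\,g(Q)}{2\sqrt8\,c\lambda H}\ \ge\ \frac{v\,g(B)}{24c\lambda H}=:x .$$
A seed therefore occurs with probability at least $1-e^{-x}\ge\frac12\min\{1,x\}$. Condition on the grants in $B$. Let the first seed occur at time $t$ and have size $c\sqrt{k_0}$.

**Step 3: the chain.** For a time $s$ and a power of two $k$, take the first dyadic interval starting at or after $s$ of each length $1,2,\dots,k$. The one of length $2^{j+1}$ starts either with the one of length $2^j$ or immediately after it. Their union is thus an interval that starts at $s$ and has at least $k$ rounds.

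Let $\mathcal N(s,k)$ consist of those members that lie in $B$. A dyadic interval of length at most $|B|$ is either inside $B$ or disjoint from it. So for $s\in B$, the union of $\mathcal N(s,k)$ is an interval that starts at $s$ and contains $B\cap[s,s+k)$. An investment of at least $c\sqrt k$ at time $s$ opens all of $\mathcal N(s,k)$.

Put $k_i=2^ik_0$ and $\mathcal F_0=\mathcal N(t,k_0)$. Given $\mathcal F_i$, let $I_i$ be a member with the largest gap. If $[t,t+k_i)\not\subseteq B$, stop. Otherwise set
$$\mathcal F_{i+1}=\mathcal F_i\cup\mathcal N(\max I_i+1,\ k_{i+1}).$$
By induction, the members of $\mathcal F_i$ have length at most $k_i$, and their union is an interval that starts at $t$ and contains $B\cap[t,t+k_i)$. There are at most $\ell$ families, and each has at most $\ell^2$ members.

For every index $i$ before the last, (2) gives $g(I_i)\ge\lambda\sqrt{k_i}/\ell^2$. The last family covers all of $B$ from $t$ onward. Since $t$ lies in an early piece, the last index satisfies
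$$g(I_i)\ge g(B)/(2\ell^2)\ge4\lambda\sqrt{|B|}/\ell^2.$$
In both cases Lemma 3 applies to $I_i$.

The intervals $I_i$ are determined by the seed and the fixed gaps. By a union bound, with conditional probability at least $1/2$, every $I_i$ has potential score at least $g(I_i)/(4\ell)$. Before the last index this score is at least
$$\frac{\lambda\sqrt{k_i}}{4\ell^3}=\frac32c\sqrt{k_i}\ge c\sqrt{k_{i+1}}.$$
The seed opens $\mathcal F_0$, and reinvesting the score of $I_i$ opens the new members of $\mathcal F_{i+1}$. So the last interval is opened, and it scores at least $g(B)/(8\ell^3)$. ∎

**Lemma 5.** *There is an absolute constant $C$ such that, except with probability $e^{-\ell}$, the rounds of Explore$(W)$ have gap at most $2G$, where*
$$G=C\big(\ell^3W+\ell^5\sqrt{DSH}+\ell^{11}DH/W\big).$$

*Proof.* If the remaining rounds of the epoch have gap less than $G$, there is nothing to prove. This covers the case $v<1$, since then $G>H$. Otherwise let $F$ be the shortest interval that begins with the stage and has $g(F)\ge G$. Then $g(F)\le2G$. It suffices to show that $P\ge21W$ by the end of $F$.

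Write the intersection of $F$ with each segment as a disjoint union of at most $\ell$ dyadic intervals. Then repeatedly halve any interval whose gap exceeds $v$. At each length, at most $2G/v$ intervals are halved. We obtain $N\le\ell S+6\ell^2G/W$ disjoint dyadic *blocks*, each with gap at most $v$. The definition of $G$ gives
$$\ell^9DHN\le7G^2/C.\tag{3}$$

By Cauchy–Schwarz, the blocks with $g(B)<8\lambda\sqrt{|B|}$ have total gap at most $8\lambda\sqrt{NH}$. Since $\lambda^2=O(\ell^8D)$, (3) makes this at most $G/2$ for large $C$.

Lemma 4 applies to the other blocks, and its events are independent across blocks. Let $\Xi$ be the total gap of the blocks whose event occurs. Divide the eligible blocks into two groups according to which term attains the minimum in Lemma 4. One group has total gap at least $G/4$. Using Cauchy–Schwarz for the second group,
$$\mathbb E\,\Xi\ge\min\Big\{\frac G{16},\ \frac{vG^2}{1536\,c\lambda HN}\Big\}\ge336\,\ell^3W .$$
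The last step holds for large $C$ by (3), because $c\lambda=O(\ell^5D)$ and $v=W/(3\ell)$.

Each summand of $\Xi$ lies in $[0,v]$. Chernoff's bound gives $\Xi\ge168\ell^3W$ except with probability $\exp(-\mathbb E\,\Xi/(8v))\le e^{-\ell}$. The successful trials are distinct and end within $F$. Therefore $P\ge\Xi/(8\ell^3)\ge21W$. ∎

### 5.2 Regret in the contextual cascading bandit

**Theorem 2.** *Consider the cascade model under Assumption 1. Use Algorithm 3 with one segment as the scout, and with $S$ segments and horizon $T$ as the tracker. Then Algorithm 1 is $(\epsilon,\delta)$-conservative, and*
$$R(T)=\tilde O\Big(d\sqrt{ST}+\frac{d^2}{\epsilon u}\Big),$$
*where $\tilde O$ hides a fixed power of $\ln(2KT/\delta)$.*

*Proof.* A subsequence of the rounds has at most $S$ segments. By Lemma 6 below, Assumptions 2 and 3 hold with $D=O(d^2\ln^4(2KT))$ and $R_0=O(d\sqrt{ST}\ln^2(2KT))$. Apply Theorem 1. ∎

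**Lemma 6.** *On any fixed sequence of at most $n$ rounds with at most $S$ segments, Algorithm 3 has expected regret $O(d\sqrt{Sn}\ln^2(2Kn))$.*

The proof is in Appendix A.

### 5.3 Lower bounds

**Theorem 3.** *Let $d\ge2$, $K\ge1$, $S\le T$ and $\delta\le1/100$, and let all $\gamma_k=1$. There is a set of $K(2^{d-1}+1)$ items with the following properties.*

*(a) Every $(\epsilon,\delta)$-conservative agent has, in some environment with at most $S$ segments,*
$$R(T)=\Omega\big(\min\{T,\ d\sqrt{ST}+d^2/\epsilon\}\big).$$

*(b) Suppose the change times may depend on the agent's past lists. Every agent that is $(\epsilon,\delta)$-conservative in this larger class has, in one of its environments,*
$$R(T)=\Omega\big(\min\{T,\ Sd^2/\epsilon\}\big).$$

*Both statements hold with contexts that do not vary over time and a known constant baseline reward of at least $1/5$.*

The proof is in Appendix B.

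**Remark.** For constant $u$, Theorems 2 and 3(a) match up to logarithms. Part (b) shows that Theorem 2 needs the changes to be fixed in advance.

Profits must also be carried across changes. Suppose an agent satisfies (1) separately on each of $S$ equal segments. Applying the one-segment lower bound to each, with independent parameters, gives regret $\Omega(\min\{T,Sd^2/\epsilon\})$.

### 5.4 Unknown numbers of changes and gradual drift

The segments appear only in the analysis of Algorithm 1, so it inherits any adaptivity of its two learners. Consider $L$ arms with means $\mu_t(a)$ and variation $V=\sum_t\max_a|\mu_{t+1}(a)-\mu_t(a)|$. Wei and Luo [17] give a learner that knows neither $S$ nor $V$ and has expected regret $\tilde O(R^*)$, where
$$R^*=\min\big\{\sqrt{LST},\ \sqrt{LT}+(LV)^{1/3}T^{2/3}\big\}.$$

**Corollary 1.** *Under Assumption 1, an $(\epsilon,\delta)$-conservative agent that knows neither $S$ nor $V$ attains regret $\tilde O(R^*+L/(\epsilon u))$.*

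*Proof.* Use the learner of [17] as both scout and tracker, with $D=\tilde O(L)$. Theorem 1 applied to the stationary segments gives the first rate.

For the second, cut $[T]$ greedily into maximal intervals $I$ with variation at most $\sqrt{L/|I|}$. Assumption 2 holds for this partition too. Every interval but the last, extended by one round, has variation $V_I>\sqrt{L/(2|I|)}$, and $\sum V_I\le V$. By Hölder's inequality, the number $S'$ of intervals satisfies
$$S'-1\le\sum V_I^{2/3}(2|I|/L)^{1/3}\le V^{2/3}(2T/L)^{1/3}.$$
Apply Theorem 1 with $S'$. ∎

## 6 Discussion and Conclusion

When the environment is fixed in advance, the costs of non-stationarity and of safety add, up to logarithms. Whenever the baseline misses more reward than the optimal regret allows, a small random investment in exploration returns a multiple of itself. This determines the minimax regret for the click model of the $C^4$-bandit, and the same reduction applies to other bandit problems.

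The result has limits. The logarithmic factors are large and have not been optimized. The reduction has polynomial overhead, but Algorithm 3 is not computationally efficient and needs $S$ when used as the tracker. We compare with the exact optimum and do not treat the approximation oracles of [1]. The lower bound uses exponentially many items in $d$. For reactive changes, we prove only a lower bound.

## References

1. K. Wang, C. Zhao, S. Li, S. Shao. Conservative contextual combinatorial cascading bandit. arXiv:2104.08615, 2021.
2. Y. Wu, R. Shariff, T. Lattimore, C. Szepesvári. Conservative bandits. ICML, 2016.
3. A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori, B. Van Roy. Conservative contextual linear bandits. NeurIPS, 2017.
4. Y. Yang et al. A reduction-based framework for conservative bandits and reinforcement learning. ICLR, 2022.
5. R. Deb, M. Ghavamzadeh, A. Banerjee. Conservative contextual bandits: beyond linear representations. arXiv:2412.06165, 2024.
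6. Q. Cheng. Reserve-aware contrast certificates for conservative bandits with uncertain baselines. arXiv:2609.39106, 2026.
7. S. Mukherjee. Safety aware changepoint detection for piecewise i.i.d. bandits. UAI, 2022.
8. T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
9. T. Hu, L. Cai, E.-V. Vlatakis-Gkaragkounis. Three worlds for the price of a logarithm: baseline-protected best-of-both-worlds combinatorial semi-bandits. arXiv:2610.36245, 2026.
10. E. Even-Dar, M. Kearns, Y. Mansour, J. Wortman. Regret to the best vs. regret to the average. Machine Learning 72, 2008.
11. B. Kveton, C. Szepesvári, Z. Wen, A. Ashkan. Cascading bandits: learning to rank in the cascade model. ICML, 2015.
12. S. Li, B. Wang, S. Zhang, W. Chen. Contextual combinatorial cascading bandits. ICML, 2016.
13. D. Vial, S. Sanghavi, S. Shakkottai, R. Srikant. Minimax regret for cascading bandits. NeurIPS, 2022.
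14. X. Liu et al. Contextual combinatorial bandits with probabilistically triggered arms. ICML, 2023.
15. L. Wang, H. Zhou, B. Li, L. Varshney, Z. Zhao. Nearly optimal algorithms for piecewise-stationary cascading bandits. arXiv:1909.05886, 2019.
16. P. Auer, P. Gajane, R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
17. C.-Y. Wei, H. Luo. Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. COLT, 2021.
18. O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS, 2014.
19. Z. Hu, Y. Yao, J. Zhang, Z. Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891, 2026.
20. T. Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci. 4, 2022.
21. Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
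22. F. Orabona, D. Pál. Coin betting and parameter-free online learning. NeurIPS, 2016.
23. D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

## Appendix A. Proof of Lemma 6

**Reduction to a finite class.** Round the true parameters to the net, obtaining a hypothesis $h^*$. Its predicted weights lie in $[0,1]$ and are within $2\xi$ of the true weights. Couple the run in the true environment with a run in the environment defined by $h^*$. The runs differ with probability at most $2\xi Kn=2/n$, and mean rewards differ by at most $2\xi K$ per round. So the expected regrets differ by $O(1)$, and we may assume that $h^*$ is the truth.

Fix a round and put $e_h=(h_t-h_t^*)/(1+2\xi)$. The error of $h$ in the weight of item $a$ is $e_h^\top x_a$, and $\|e_h\|\le2$. Let $A_h$ be the best list of $h$. Let $\tau(h,A)$ be the total variation distance between the outcomes of $A$ under $h$ and under $h^*$. For independent draws $h,h'$ from the current sampling distribution, set $\kappa=\mathbb E\,\tau(h,A_{h'})^2$. We first prove
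$$\mathbb E\,\tau(h,A_h)\le J\big(\Lambda/\nu+256\nu\kappa\big),\qquad\Lambda=2d\ln(1+4\nu^2K^2)+2.\tag{4}$$

**Levels of a list.** For a list $A$, let $w_k$ and $\pi_k$ be the true weight and the true probability of reaching position $k$. Let $w_k'$ and $\pi_k'$ be the same quantities under $h$. For $0\le i<J$, level $i$ consists of the positions with $2^{-i-1}<\pi_k\le2^{-i}$. Put
$$\psi_i(h,A)=\sum_{k\in\text{level }i}|w_k'-w_k|.$$

Couple the two users item by item. Their outcomes differ only if they disagree at a position reached by the true user. Positions beyond all levels are reached with probability at most $1/\nu$. Hence
$$\tau(h,A)\le\frac1\nu+\sum_{i<J}2^{-i}\min\{1,\psi_i(h,A)\}.\tag{5}$$

In the other direction,
$$\min\{1,\psi_i(h,A)\}\le16\cdot2^i\,\tau(h,A).\tag{6}$$
This is immediate if $\tau=\tau(h,A)>2^{-i-2}$. Otherwise $|\pi_k-\pi_k'|\le\tau$ gives $\pi_k'\ge2^{-i-2}$ on level $i$. Also $\sum\pi_kw_k\le2^{-i}$ over that level, so $\sum w_k\le2$ there. Take absolute values in
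$$\pi_k'(w_k'-w_k)=(\pi_k'w_k'-\pi_kw_k)+(\pi_k-\pi_k')w_k$$
and sum over the level. This gives $2^{-i-2}\psi_i\le2\tau+2\tau$, which proves (6).

**Decoupling.** Fix $i$. Let $y_h$ be the sum of $\operatorname{sign}(e_h^\top x_a)x_a$ over the items in level $i$ of $A_h$. Then
$$\|y_h\|\le K,\qquad y_h^\top e_h=\psi_i(h,A_h),\qquad|y_{h'}^\top e_h|\le\psi_i(h,A_{h'}).$$
Draw $m=\nu2^{-i}$ independent copies $(y_s,e_s)$, and let $\Gamma_s=I_d/(4m)+\sum_{r<s}y_ry_r^\top$. We have $y_s^\top e_s\le\|y_s\|_{\Gamma_s^{-1}}^2+\|e_s\|^2_{\Gamma_s}$. Since $\min\{1,\cdot\}$ is subadditive,
$$\min\{1,y_s^\top e_s\}\le\min\{1,\|y_s\|^2_{\Gamma_s^{-1}}\}+\frac1m+\sum_{r<s}\min\{1,(y_r^\top e_s)^2\}.$$
The elliptical potential lemma [21, Lemma 11] bounds the sum over $s$ of the first term by $2\ln(\det\Gamma_{m+1}/\det\Gamma_1)\le\Lambda-2$. Average over $s$, take expectations and use (6):
$$\mathbb E\min\{1,\psi_i(h,A_h)\}\le(\Lambda-1)/m+256\cdot4^im\kappa .$$
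Multiplying by $2^{-i}$ and applying (5) proves (4).

**Potential argument.** Let $\Phi_t$ be the total mass after the discarding step of round $t$, divided by the mass of $h^*$. After the last round, define it using the final update. The hypothesis $h^*$ is never discarded and almost surely keeps positive mass. So $\Phi_t\ge1$, and $\ln\Phi_1\le S\ln(n|\Theta|)$.

Let $z_t$ be the mean of $f_t^*(h)-f_t^*\in[-1,1]$ under the sampling distribution, and let $\kappa_t$ be the value of $\kappa$ in round $t$. Two distributions $P,P'$ at total variation distance $\tau$ satisfy $\sum\sqrt{PP'}\le1-\tau^2/2$. Also $e^{-1}\le e^{\eta z}\le1+\eta z+\eta^2$ for $|z|\le1$. Discarding only lowers the potential, so
$$\mathbb E[\Phi_{t+1}/\Phi_t\mid\text{past}]\le1+\eta z_t+\eta^2-\kappa_t/6 .$$
Using $\ln x\le x-1$ and summing over rounds,
$$\mathbb E\sum_t\Big(-z_t+\frac{\kappa_t}{6\eta}\Big)\le\frac{S\ln(n|\Theta|)}{\eta}+\eta n .$$

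Rewards lie in $[0,1]$, so the conditional regret of round $t$ is at most $-z_t+\mathbb E\,\tau(h,A_h)$. Apply (4), noting that $256J\nu=1/(6\eta)$. The expected regret is at most
$$1536J\nu S\ln(n|\Theta|)+\eta n+J\Lambda n/\nu=O\big(d\sqrt{Sn}\ln^2(2Kn)\big).\qquad∎$$

## Appendix B. Proof of Theorem 3

**The instance.** Let $b=d-1$ and $0<\Delta\le1/200$. The items are $K$ copies of each $y\in\{\pm1\}^b$, together with $K$ baseline items. For $\sigma\in\{\pm1\}^b$, set
$$\theta=\frac1{\sqrt2}\Big(1,\frac\sigma{\sqrt b}\Big),\qquad x_y=\frac{\sqrt2}{4K}\Big(1,\frac{\Delta y}{\sqrt b}\Big),\qquad x_{\rm base}=\frac{\sqrt2}{4K}\Big(1+\frac{3\Delta}4,\,0\Big).$$
If $y$ disagrees with $\sigma$ in a fraction $\mu$ of the coordinates, its weight is $(1+\Delta(1-2\mu))/(4K)$. A baseline item has weight $(1+3\Delta/4)/(4K)$. The baseline reward does not depend on $\sigma$, and it is at least $1-e^{-1/4}>1/5$.

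In this range of weights, every partial derivative of the reward lies in $[5/8,1]$. Hence $g_t\ge\Delta/32$. Replacing a baseline item by $y$ changes the reward by at least $-\Delta/(2K)$ and by at most $\Delta(1-5\mu)/(16K)$.

**One period.** A *period* starts with a fresh uniform $\sigma$ and ends at a stopping time of the agent's history. Summing over the non-baseline items shown during the period, define
$$M=\sum\frac1K,\qquad U=\sum\frac\mu K,\qquad M_i=\sum\frac{y_i}K .$$
The advantage $X$ of the period satisfies $-\Delta M/2\le X\le\Delta(M-5U)/16$.

Suppose that $M\le2n$ always, and that $\Delta\le b/(200\sqrt n)$. Flipping $\sigma_i$ changes each non-baseline weight by $\Delta/(2Kb)$, and all weights satisfy $w(1-w)\ge1/(8K)$. Each examined non-baseline item thus contributes at most $2\Delta^2/(Kb^2)$ to the Kullback–Leibler divergence. The divergence of the whole period is at most $4\Delta^2n/b^2$.

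By Pinsker's inequality, the total variation distance is at most $1/100$. Since $|M_i|\le2n$, this gives $\mathbb E[\sigma_iM_i]\le n/50$. Now $U=\frac1{2b}\sum_i(M-\sigma_iM_i)$, so $\mathbb EU\ge\mathbb EM/2-n/100$. Therefore
$$\mathbb EX\le-\frac{3\Delta}{32}\,\mathbb EM+\frac{\Delta n}{320}.\tag{7}$$

**The term $d\sqrt{ST}$.** Use $S$ periods of fixed length $n=\lfloor T/S\rfloor$, with $\Delta=\min\{1,b/\sqrt n\}/200$. By (7), each has expected regret at least $\Delta n/32-\Delta n/320$. Averaged over the parameters,
$$R(T)=\Omega(\min\{T,d\sqrt{ST}\}).\tag{8}$$

**Part (b).** Let $n=b^2$, $\Delta=1/200$ and
$$T_0=\min\{T,\lfloor\Delta Sn/(100\epsilon)\rfloor\}.$$
If $T_0<Sn$, then $\min\{T,Sd^2/\epsilon\}=O(\min\{T,Sd^2\})$, and (8) proves the claim. Assume that $T_0\ge Sn$.

End each period in the round in which its $M$ reaches $n$, so that $M\le2n$. Make no change after the $S$-th period. Let $t_0$ be the earlier of $T_0$ and the end of that period, and truncate all periods at $t_0$. Let $\bar M$ and $\bar X$ be the totals of $M$ and $X$.

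On event (1) we have $\bar X\ge-\epsilon T_0$, and we always have $\bar X\ge-\Delta Sn$. Summing (7) gives
$$-\frac{\Delta Sn}{100}-\delta\Delta Sn\le\mathbb E\bar X\le-\frac{3\Delta}{32}\mathbb E\bar M+\frac{\Delta Sn}{320}.$$
Hence $\mathbb E\bar M\le Sn/4$. Completing all $S$ periods requires $\bar M\ge Sn$, so $t_0=T_0$ with probability at least $3/4$. The expected regret is at least
$$\frac\Delta{32}\mathbb E\,t_0-\mathbb E\bar X\ge\frac{3\Delta T_0}{128}-\frac{\Delta Sn}{320}=\Omega(T_0).$$
Some fixed sequence of parameters attains this average, which proves (b).

**Part (a).** When $S=1$, the environment just constructed never changes. It therefore gives the bound $\Omega(\min\{T,d^2/\epsilon\})$ for a stationary environment fixed in advance. Combining this with (8) proves (a). ∎
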